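\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\wh}{\widehat}
\newcommand{\qqed}{\hfill$\Box$\medskip}

\begin{document}

\title{The $p/n$ Barrier for Fixed-Lag Autocovariance Estimators in\\
Spatio-Temporal Models with Unknown Diagonal Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of one location's coefficients in a spatio-temporal
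autoregression with $p$ locations and $n$ periods. The process is stationary and
$\alpha$-mixing, and its errors need only be uncorrelated with the preceding
observation. In this setting the generalized Yule-Walker estimator of Dou,
Parrella and Yao (2016) has error of order $n^{-1/2}+p/n$. We prove that, for a
known star-shaped weight matrix, no function of a fixed number of sample
autocovariance matrices has a better worst-case rate. The least favourable
processes are finitely dependent, sub-Gaussian and uniformly identified at every
location. They have conditionally heteroskedastic errors and a nearly singular
spatial filter. The barrier is caused by a loss of information in the
autocovariances: if all unit linear combinations of the observed vector have
bounded moments of some order above four, a split-sample estimator is root-$n$
consistent for $p=O(n)$, and this range is optimal. The same argument shows that,
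in heteroskedastic instrumental variables regression with $p$ instruments, no
function of the sample second moment matrix is uniformly consistent unless
$p/n\to0$.
\end{abstract}

\section{Introduction}

Spatial dynamic panel data models explain the observation at a location by its
own past and by the present and past of its neighbours; see Yu et al.\ (2008).
Dou, Parrella and Yao (2016), referred to as DPY below, give each of the $p$
locations its own coefficients and estimate them by least squares on a
Yule-Walker equation. For $\alpha$-mixing series of length $n$, they obtain
root-$n$ normality when $p=o(\sqrt n)$, and the rate $p/n$ for larger $p=o(n)$.
Gao et al.\ (2019) extend the method to banded coefficient matrices and to
Yule-Walker equations at several lags, and arrive at the same rates. Both papers
prove upper bounds only.

The term $p/n$ is a many-instrument bias, the lagged observations being the
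instruments. For independent homoskedastic data such a bias can be removed using
sample second moments alone, for instance by limited information maximum
likelihood (LIML); see Bekker (1994), Chao and Swanson (2005) and Koles\'ar
(2018). Under heteroskedasticity LIML can be inconsistent (Bekker and van der
Ploeg, 2005; Hausman et al., 2012). The usual remedies, sample splitting and the
jackknife, return to the individual observations (Angrist and Krueger, 1995;
Angrist et al., 1999; Chao et al., 2012). Those inconsistency results concern
particular estimators, and leave room for a better correction built from the
second moments. Mikusheva and Sun (2022) prove an impossibility theorem for all
procedures. It is set in a Gaussian model, where second moments are sufficient,
and corresponds to the much smaller error $\sqrt p/n$.

We show that no better correction exists. For every fixed $K$, any estimator
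computed from the sample autocovariance matrices at lags $0,\ldots,K$ has
worst-case error at least of order $\min(1,n^{-1/2}+p/n)$. The worst case is taken
at one location, for one explicit weight matrix, over processes that satisfy the
conditions of DPY uniformly at all locations. Their rate therefore cannot be
improved under those conditions by any weighting, regularization, selection of
equations or bias correction computed from these matrices. When
$p\le n^{1-\eta}$ for a fixed $\eta>0$, the bound holds even among processes with
positive densities. The examples use conditional heteroskedasticity and a nearly
singular spatial filter, both of which DPY allow. Near singularity is not needed
against estimators which, like theirs, use only the relevant row of the weight
matrix.

This is the main contribution. To our knowledge the corresponding statement is
new also for instrumental variables regression with independent data, where it
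extends the failure of LIML to every function of the second moment matrix. To
measure what is lost, we also adapt the familiar rate $n^{-1/2}+\sqrt p/n$ to the
present model, assuming bounded moments in all directions. Over one and the same
class, root-$n$ estimation is then possible from the autocovariances exactly when
$p=O(\sqrt n)$, and from the full sample exactly when $p=O(n)$.

Section 2 describes the model and the estimators. The lower and upper bounds are
stated in Section 3, and the least favourable processes are constructed in
Section 4. Section 5 comments on the scope of the results. The Appendix contains
the proofs.

\section{Model and Estimation Methods}

\subsection{Models}

We observe $y_0,\ldots,y_n\in\mathbb R^p$ from a stationary process with mean zero
which satisfies
\begin{equation}\label{model}
y_t=D(\lambda_0)Wy_t+D(\lambda_1)y_{t-1}+D(\lambda_2)Wy_{t-1}+\varepsilon_t,
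\qquad \cov(y_{t-1},\varepsilon_t)=0 .
\end{equation}
Here $D(\lambda_k)=\mathrm{diag}(\lambda_{k1},\ldots,\lambda_{kp})$, and $W$ is a
known matrix with rows $w_j^T$ and zero diagonal. We call $S=I-D(\lambda_0)W$ the
spatial filter. The parameter of location $i$ is
$\beta_i=(\lambda_{0i},\lambda_{1i},\lambda_{2i})^T$.

Let $e_1,\ldots,e_p$ be the coordinate vectors. The lower bounds use the matrix
$W^*$ given by
\begin{equation}\label{star}
w_j=e_2\quad(j\ne2),\qquad w_2=\frac12e_1+\frac1{2(p-2)}\sum_{j=3}^pe_j .
\end{equation}
It is the row-normalized matrix of a weighted star with centre 2.

\subsection{Estimation from sample autocovariances}

Put $\Sigma_k=\cov(y_{t+k},y_t)$ and
$u_{i,t}=(w_i^Ty_t,\,y_{i,t-1},\,w_i^Ty_{t-1})^T$. Then
$y_{i,t}=u_{i,t}^T\beta_i+\varepsilon_{i,t}$, so that
\[
\E(y_{t-1}y_{i,t})=X_i\beta_i,\qquad
X_i=\E(y_{t-1}u_{i,t}^T)=(\Sigma_1^Tw_i,\ \Sigma_0e_i,\ \Sigma_0w_i).
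\]
For an interval $B\subset\{1,\ldots,n\}$ write, suppressing $i$,
\[
\wh X_B=\frac1{|B|}\sum_{t\in B}y_{t-1}u_{i,t}^T,\qquad
\wh Y_B=\frac1{|B|}\sum_{t\in B}y_{t-1}y_{i,t}.
\]
The generalized Yule-Walker estimator is
\begin{equation}\label{gyw}
\wh\beta_i=(\wh X_B^T\wh X_B)^{-1}\wh X_B^T\wh Y_B,\qquad B=\{1,\ldots,n\}.
\end{equation}
More generally, an \emph{autocovariance estimator of order $K$} is any measurable
function of
\[
\cD_K=(\wh\Sigma_0,\ldots,\wh\Sigma_K,\,y_0,\,y_n),\qquad
\wh\Sigma_k=\frac1n\sum_{t=k}^ny_ty_{t-k}^T .
\]
The function may depend on $W$, $n$, $p$ and the constants in the conditions
below. Estimator (\ref{gyw}) is of order 1. So is the second estimator of DPY,
which keeps only the equations with the largest sample covariances.

\subsection{A split-sample estimator for large $p$}

For comparison we use an estimator of the type introduced by Angrist and Krueger
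(1995). Choose an integer gap $1\le h\le n/2$. Let $B$ and $B'$ consist of the
first and the last $\lfloor(n-h)/2\rfloor$ elements of $\{1,\ldots,n\}$, and set
\begin{equation}\label{split}
\check\beta_i=(\wh X_B^T\wh X_{B'}+\wh X_{B'}^T\wh X_B)^{-1}
(\wh X_B^T\wh Y_{B'}+\wh X_{B'}^T\wh Y_B).
\end{equation}
We set (\ref{gyw}) and (\ref{split}) to zero when the inverse does not exist. We
also clip their coordinates to $[-2M,2M]$, with $M$ as in condition C1 below.

\section{Theoretical properties}

We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the
Frobenius norm, and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. The mixing coefficient
$\alpha(k)$ is the supremum of $|P(A\cap A')-P(A)P(A')|$ over events $A$ determined
by $\{y_t:t\le0\}$ and $A'$ determined by $\{y_t:t\ge k\}$. For $\gamma>0$ and
$M\ge1$, let $\cP(W,\gamma,M)$ be the class of processes which satisfy
(\ref{model}) and the following conditions.
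\begin{itemize}
\item[C1.] $S$ is invertible, $\|w_j\|_2\le1$, and $|\lambda_{kj}|\le M$ for all $k,j$.
\item[C2.] $\{y_t\}$ is strictly stationary with mean zero, and
$\sum_{k\ge1}\alpha(k)^{\gamma/(4+\gamma)}\le M$.
\item[C3.] $\E|u^Ty_t|^{4+\gamma}\le M$ whenever $\|u\|_2=1$.
\item[C4.] For every $j$, the smallest eigenvalue of $V_j=X_j^TX_j$ is at least $1/M$.
\end{itemize}
Let $\cP^+(W,\gamma,M)$ be the subclass in which $(y_0,\ldots,y_n)$ has an
everywhere positive density.

\medskip\noindent
{\bf Remark 1}. Condition C3 gives $\|\Sigma_1\|_2\le\|\Sigma_0\|_2\le M$. Hence
C1--C4 imply conditions A1--A3 of DPY at every location, with uniform constants.
C3 is stronger than their moment condition A2(c). This strengthens our lower
bounds, but it is an additional assumption in the upper bound for (\ref{split}).

\subsection{Lower bounds for autocovariance estimators}

The first theorem also gives the estimator the complete series at every location
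other than the one being estimated.

\begin{theorem}\label{t1}
Fix $K\ge1$ and $\gamma>0$. There are positive constants $M,n_0,c$, depending only
on $K$ and $\gamma$, with the following property. If $n,p\ge n_0$ and $T$ is a
measurable function of $\cD_K$ and $\{y_{j,t}:2\le j\le p,\ 0\le t\le n\}$, then
\begin{equation}\label{lb}
\sup_{P\in\cP(W^*,\gamma,M)}
P\Big\{|T-\lambda_{01}|\ge c\min\Big(1,\frac1{\sqrt n}+\frac pn\Big)\Big\}\ge\frac13 .
\end{equation}
\end{theorem}

The processes behind Theorem \ref{t1} vanish at some random times. The next result
removes this degeneracy over almost all of the range $p=o(n)$ treated by DPY.

\begin{theorem}\label{t2}
Fix $K\ge1$, $\gamma>0$ and $\eta\in(0,1)$. There are positive constants $M,n_0,c$,
depending only on $K,\gamma,\eta$, such that (\ref{lb}) holds with $\cP^+$ in place
of $\cP$ whenever $n_0\le p\le n^{1-\eta}$ and $T$ is a measurable function of $\cD_K$.
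\end{theorem}

Both theorems apply to the equation-selection estimator of DPY, whatever number of
equations is kept. Their Theorem 3 normalizes that estimator by matrices formed
from the retained equations. Those matrices need not remain well conditioned under
C1--C4, so that theorem does not provide a uniform root-$n$ rate here.

In our examples the eigenvalues of $\Sigma_0$ lie in $[1/2,20]$, but $\det S$ is of
order $1/(np)$. Near singularity is used only to prevent the estimator from
exploiting the other rows of $W$. Neither estimator of DPY uses those rows.

\begin{corollary}\label{c1}
Suppose that $T$ does not depend on $w_2,\ldots,w_p$. Then Theorems \ref{t1} and
\ref{t2} remain true when the supremum is taken over all $W$ with $w_1=e_2$ and
$\|W\|_2\le1$, and all processes satisfying (\ref{model}), C1--C3, C4 for $j=1$, and
$\|S^{-1}\|_2\le3$ (with a positive density in the case of Theorem \ref{t2}).
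\end{corollary}

The same loss of information occurs with independent data. Let $\mathcal I_p$ be
the set of laws of centred vectors
$(\mathsf Y,\mathsf X,\mathsf Z)\in\mathbb R\times\mathbb R\times\mathbb R^p$ such that
\[
\mathsf Y=b\mathsf X+\mathsf e,\quad |b|\le2,\quad \E(\mathsf e\mid \mathsf Z)=0,\quad
1\le\E(\mathsf e^2\mid \mathsf Z)\le4,\quad \|\E(\mathsf Z\mathsf X)\|_2\ge1/5 .
\]
We further require a positive density, a covariance matrix with eigenvalues in
$[1,20]$, and that every unit linear combination be sub-Gaussian with variance
proxy 20. The instruments are therefore valid and jointly strong.

\begin{corollary}\label{c2}
There are absolute constants $n_0,c>0$ with the following property. If
$n,p\ge n_0$ and $T$ is a measurable function of the uncentred sample second moment
matrix of $n$ independent copies of $(\mathsf Y,\mathsf X,\mathsf Z)$, then
\[
\sup_{P\in\mathcal I_p}P\{|T-b|\ge c\min(1,p/n)\}\ge1/3 .
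\]
\end{corollary}

\subsection{Comparison with estimation from the full sample}

The next bound is the counterpart, in model (\ref{model}), of Theorem 1 of
Mikusheva and Sun (2022).

\begin{theorem}\label{t3}
Fix $\gamma>0$. There are positive constants $M,n_0,c$, depending only on $\gamma$,
such that for $n,p\ge n_0$ and every measurable function $T$ of $y_0,\ldots,y_n$,
\[
\sup_{P\in\cP^+(W^*,\gamma,M)}
P\Big\{|T-\lambda_{01}|\ge c\min\Big(1,\frac1{\sqrt n}+\frac{\sqrt p}n\Big)\Big\}\ge\frac13 .
\]
\end{theorem}

\begin{theorem}\label{t4}
Fix $\gamma$ and $M$. As $n\to\infty$, the following hold uniformly over $W$, $i$
and $\cP(W,\gamma,M)$.
\begin{itemize}
\item[(i)] $\|\wh\beta_i-\beta_i\|_2=O_p\{\min(1,\ n^{-1/2}+p/n)\}$.
\item[(ii)] $\|\check\beta_i-\beta_i\|_2
=O_p\{\min(1,\ n^{-1/2}+\sqrt p/n+\alpha(h)^{1/2}p/n)\}$.
\item[(iii)] If $p=o(n)$ and $h=\lceil n/\log n\rceil$, then
\[
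\sqrt n(\check\beta_i-\beta_i)
=V_i^{-1}X_i^T\frac1{\sqrt n}\sum_{t=1}^ny_{t-1}\varepsilon_{i,t}+o_p(1).
\]
\end{itemize}
\end{theorem}

Part (i) is a uniform version of the rates in Theorem 2 of DPY. The leading term in
(iii) is the one from which they derive normality of $\wh\beta_i$ when $p=o(\sqrt n)$.

We call $\rho_{n,p}$ the minimax rate of a family of estimators if two statements
hold as $n,p\to\infty$. Some member has error $O_p(\rho_{n,p})$ uniformly over the
class, and every member obeys (\ref{lb}) with $\rho_{n,p}$ in place of the minimum.

\begin{corollary}\label{c3}
Fix $K$ and $\gamma$, and let $M$ be sufficiently large. For estimating $\beta_1$
over $\cP(W^*,\gamma,M)$, the minimax rate of autocovariance estimators of order
$K$ is $\min(1,n^{-1/2}+p/n)$. If $\gamma\le4$ or $p\le n^{1+4/\gamma}$, the minimax
rate of all estimators is $\min(1,n^{-1/2}+\sqrt p/n)$.
\end{corollary}

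At $p=n$, for example, no autocovariance estimator of fixed order is uniformly
consistent, while (\ref{split}) with $h=\lfloor n/2\rfloor$ is root-$n$ consistent.

\medskip\noindent
{\bf Remark 2}. Theorem \ref{t2} needs an upper restriction on $p$. Suppose that
$p\ge n+1$ and that the sample has a density. The matrix $Y$ with rows
$y_0^T,\ldots,y_n^T$ then has full row rank. We have $n\wh\Sigma_0=Y^TY$ and
$n\wh\Sigma_1=Y^T\Lambda Y$, where $\Lambda$ is the lower shift matrix. Any other
sample with these values is $OY$, with $O$ orthogonal and $O^T\Lambda O=\Lambda$.
A matrix commuting with $\Lambda$ is triangular and Toeplitz, so $O=\pm I$. Thus
$\cD_1$ determines the sample up to sign, and hence determines (\ref{split}).
The conclusion of Theorem \ref{t2} is consequently false at $p=n+1$.

\section{Least favourable examples}

Our processes are sums of short, well separated bursts and Gaussian noise. They
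depend on a sign $\sigma=\pm1$, integers $\ell\ge1$ and $1\le m\le p-2$, a vector
$\theta\in\mathbb R^m$, and numbers $\tau,a\in[0,1]$ and $\delta,\pi\in[0,1/2]$. Put
\[
b=1+\sigma\delta,\qquad \Gamma=(I_m+\tau\theta\theta^T)^{-1},\qquad
L=200\ell K,\qquad \omega=\frac1{2L+1}.
\]
Let $\bar\theta=(0,0,\theta^T,0,\ldots,0)^T\in\mathbb R^p$ and
$\Theta=\{\theta:1/2\le\|\theta\|_2\le2,\ \max_j|\theta_j|\le1/4\}$.

Attach independent uniform variables to the integers. Call $t$ a \emph{peak} if its
variable is the largest in $[t-L,t+L]$. This has probability $\omega$, and peaks are
more than $L$ apart. Each peak independently receives the mark $s_t=1$, $2$ or $0$,
with probabilities $1/2$, $\pi$ and $1/2-\pi$. At other times $s_t=0$. We refer to
the peaks and marks together as the \emph{design}.

Take $z_t\sim\cN(0,\Gamma)$ and $v_t,\xi_t\sim\cN(0,1)$, all independent of each
other and of the design. Define
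\begin{equation}\label{burst}
(x_t,r_t)=
\begin{cases}
\big(\theta^Tz_t+v_t,\ \ \sigma(\delta\theta^Tz_t-av_t)+\xi_t\big)&\text{if }s_t=1,\\
\big(v_t,\ \ \sigma av_t+\xi_t\big)&\text{if }s_t=2,\\
(0,0)&\text{if }s_t=0,
\end{cases}
\end{equation}
and
\[
f_t=\big(x_t+r_t,\ x_t,\ 1\{s_{t+1}=1\}z_{t+1}^T,\ 0,\ldots,0\big)^T\in\mathbb R^p .
\]
A nonzero mark at $t$ thus produces a burst at times $t-1$ and $t$. The observed
process is
\begin{equation}\label{process}
y_t=f_t+\iota_tg_t ,
\end{equation}
where $\iota_t\in\{0,1\}$ is a function of the design, specified below. To define
$g_t$, put $\rho_0=\E\iota_t$, $\rho_1=\E(\iota_t\iota_{t-1})$ and
$\Sigma=\E(f_tf_t^T)+\rho_0I$. Then $\{g_t\}$ is the centred stationary Gaussian
process, independent of everything else, with
\[
\var(g_t)=I,\qquad \cov(g_t,g_{t-1})=qD(\bar\theta)\Sigma,\qquad
\cov(g_t,g_{t-k})=0\quad(k\ge2).
\]
We use $q=1/n$ with $\theta\in\Theta$, and $q=0$ with arbitrary $\theta$. Write
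$P^q_{\theta,\sigma}$ for the law of the sample. Lemma \ref{l1} in the Appendix
shows that $q=1/n$ gives a member of $\cP(W^*,\gamma,M)$ with $\lambda_{01}=b$. It
also shows that setting $q=0$ hardly changes the law of the sample.

\subsection{Scenario 1}

Let $\iota_t=0$ if there is a peak within distance $K+1$ of $t$, and $\iota_t=1$
otherwise. The autocovariances then involve $r_t$ only through products within a
single burst.

The sign $\sigma$ is hidden by two cancellations. In bursts with mark 1, it shifts
the coefficient by $\sigma\delta$ and moves the error correlation in the opposite
direction. When $\delta/a$ equals the ratio of $m$ to the number of these bursts,
the resulting many-instrument bias cancels the shift. The error correlation could
still be read from the residuals, as LIML does. Bursts with mark 2 prevent this,
since they carry the opposite correlation and no instruments.

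Matching expectations in this way is not enough, because $\cD_K$ has order $p^2$
entries whose fluctuations may be informative. Lemmas \ref{l2} and \ref{l3} compare
the entire distributions. We choose $\Gamma$ and a prior on $\theta$ so that, given
the instruments, $\theta$ follows the $g$-prior of Zellner (1986). For fixed
orthonormal instruments this is the random effects prior of Chamberlain and Imbens
(2004); see Koles\'ar (2018).

\subsection{Scenario 2}

Let $\iota_t\equiv1$. The sample now has a positive density, but $\cD_K$ contains
products of each burst with the surrounding noise. We surround every burst by
$\ell$ layers of time points, each of width $K$. Lemma \ref{l4} bounds the
information that escapes through these layers, and the bound gains a factor of
order $\sqrt{p/n}$ with each layer. A fixed number of layers therefore suffices
when $p\le n^{1-\eta}$.

\section{Final remark}

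Under the general mixing assumptions for which it was proposed, the generalized
Yule-Walker estimator has the best worst-case rate among autocovariance estimators
of any fixed order. Improving that rate requires other statistics, and under C3 the
autocovariances of two separated blocks are enough. Our lower bounds concern the
error at a single location, and their constants have not been optimized. We make no
corresponding claim for the error averaged over locations, or for the narrower
conditions B1--B3 of DPY, which impose independent errors and a bounded $S^{-1}$.

\section*{Appendix: Proofs}

We prove the theorems and corollaries first, and then the four lemmas on which they
rest. Constants $C,c$ may depend on $K,\gamma,\eta$, and on $M$ in the upper bounds.
In the lower bounds, $o(1)$ refers to $\min(n,p)\to\infty$.

The lower bounds use Le Cam's method of two mixtures (see Tsybakov, 2009) in the
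following form. Given a statistic and a prior $\mu$, let $Q_\sigma$ be the law of the
statistic under $\int P^0_{\theta,\sigma}\,\mu(d\theta)$. Suppose that
\begin{equation}\label{lecam}
\mu(\Theta)=1-o(1),\qquad \TV(Q_1,Q_{-1})\le1/4 .
\end{equation}
Every function $T$ of the statistic then satisfies
$Q_1(T\le1)+Q_{-1}(T\ge1)\ge3/4$. Hence $Q_\sigma(|T-b|\ge\delta)\ge3/8$ for one of
the signs. For some $\theta\in\Theta$, the same event has probability at least
$3/8-o(1)$ under $P^0_{\theta,\sigma}$, and by Lemma \ref{l1} also under
$P^{1/n}_{\theta,\sigma}$. Thus (\ref{lecam}) implies
$P(|T-\lambda_{01}|\ge\delta)\ge1/3$ for some member of the class, once $n$ and $p$
are large.

Let $\cE$ be the event that no peak is within distance $\ell K+1$ of $0$ or $n$. Then
\[
P(\cE^c)\le2(2\ell K+3)\omega\le1/40 .
\]
Let $N$ and $N'$ count the marks 1 and 2 in $\{1,\ldots,n\}$. Stack the values of
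$z_t^T,x_t,r_t$ at the former into $Z,x,r$, and those of $x_t,r_t$ at the latter into
$x',r'$. Given the design and $\theta$,
\begin{equation}\label{reg}
x=Z\theta+v,\qquad r=\sigma(\delta Z\theta-av)+\xi,\qquad
x'=v',\qquad r'=\sigma av'+\xi' .
\end{equation}
Here the $N$ rows of $Z$ are $\cN(0,\Gamma)$, the vectors $v,\xi\in\mathbb R^N$ and
$v',\xi'\in\mathbb R^{N'}$ are standard normal, and all are independent. On $\cE$,
the sample is a function of the design, the noise and the variables in (\ref{reg}).
When $q=0$, the law of the design and the noise does not involve $(\theta,\sigma)$.
Finally, put
\[
\cT=\big(Z,\ x,\ x',\ Z^Tr,\ x^Tr+x'^Tr',\ \|r\|_2^2+\|r'\|_2^2\big).
\]

For $\tau>0$ and real $s>m$, let $\mu_s$ be the law with density proportional to
$(1+\tau\|\theta\|_2^2)^{-s/2}$. It is the multivariate $t$ law of
$G/(\tau\chi^2_{s-m})^{1/2}$, where $G\sim\cN(0,I_m)$ is independent of the
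chi-squared variable.

\medskip\noindent
{\bf Proof of Theorem \ref{t1}.}
Theorem \ref{t3}, proved independently below, supplies the term $n^{-1/2}$. It
remains to obtain $\min(1,p/n)$. Use Scenario 1 with $\ell=1$ and
\begin{equation}\label{choice}
\begin{gathered}
\nu=\frac{n\omega}2,\qquad m=\min\{p-2,\lfloor10^{-4}\nu\rfloor\},\qquad \tau=\frac m\nu,\\
\pi=\frac{1-\tau}2,\qquad a=\frac1{100},\qquad \delta=a\tau,\qquad \mu=\mu_\nu .
\end{gathered}
\end{equation}
Then $\delta\ge c\min(1,p/n)$ and $m\to\infty$. Under the prior,
$\theta=m^{-1/2}G\,(\nu/\chi^2_{\nu-m})^{1/2}$. Hence
$\|\theta\|_2^2-(1-\tau)^{-1}$ and $\max_j|\theta_j|$ tend to zero in probability,
and $\mu(\Theta)=1-o(1)$.

We have $\E N=\nu$ and $\E N'=\nu-m$. Marks more than $2L$ apart are independent.
At most three peaks, counting the peak itself, lie within distance $2L$ of a peak.
Therefore $\var N\le3\E N$ and $\var N'\le3\E N'$, and Lemma \ref{l3} applies.

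Condition on a design in $\cE$, and write $y_t=r_te_1+y_t^*$. The sequence $y_t^*$ is
determined by the design, the noise and $(Z,x,x')$. Let $s_t\ne0$. Within distance
$K$ of $t$ the noise is switched off and there is no other burst. In that range
$r_{t+k}=0$ for $k\ne0$, and $y^*_{t+k}=0$ except for
\[
y_t^*=x_t(e_1+e_2),\qquad y_{t-1}^*=1\{s_t=1\}(0,0,z_t^T,0,\ldots,0)^T .
\]
Expanding the products shows that $\wh\Sigma_0,\ldots,\wh\Sigma_K$ involve $(r,r')$
only through the last three components of $\cT$. The end points and the series at
locations $j\ge2$ do not involve $(r,r')$ at all. Everything available to $T$ is
thus a function of the design, the noise and $\cT$. By Lemma \ref{l3},
$\TV(Q_1,Q_{-1})\le1/40+1/5$, which gives (\ref{lecam}).
\qqed

\noindent
{\bf Proof of Theorem \ref{t2}.}
Again Theorem \ref{t3} supplies the term $n^{-1/2}$. Use Scenario 2 with
$\ell=\lceil4/\eta\rceil$ and the parameters (\ref{choice}). The statements about the
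prior and the counts in the preceding proof remain valid. Condition on a design in
$\cE$ with $N\ge\nu/2$. By Chebyshev's inequality, the last requirement fails with
probability at most $12/\nu$.

There are $J=N+N'$ bursts. Their windows $[t-1-\ell K,\,t+\ell K]$ are disjoint and
lie in $[1,n-1]$. Layer 0 of a window is $\{t-1,t\}$. For $1\le k\le\ell$, layer $k$
consists of the $2K$ times whose distance from $\{t-1,t\}$ belongs to $((k-1)K,kK]$.
Let $H_k$ be the matrix with one row for each burst, listing the observations in
layer $k$ in time order. Since $q=0$, the matrices $H_1,\ldots,H_\ell$ are
independent $J\times2Kp$ standard normal matrices. Also $H_0=F+G_0$, where $G_0$ is
another independent standard normal matrix and $F$ has rows $(f_{t-1}^T,f_t^T)$.
Note that $F^TF$ is a function of $\cT$.

Consider two times at most $K$ apart. If one lies in layer $k<\ell$, the other lies
in the same or an adjacent layer of the same window. The sums of such products over
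the bursts are blocks of the matrices $H_k^TH_k$ and $H_k^TH_{k+1}$, $k<\ell$, or of
their transposes. All other products involve only $H_\ell$ and the noise outside the
windows. Thus $\cD_K$ is a function of that independent noise and of the statistic
$\cS_\ell$ in Lemma \ref{l4}.

Let $F_+$ and $F_-$ have the laws of $F$ under the two mixtures. With $\Delta(N,N')$
as in Lemma \ref{l3}, we can couple them so that $F_+^TF_+=F_-^TF_-$ except with
probability at most $\Delta(N,N')$. When equality holds, $F_-=OF_+$ for an orthogonal
$O$, and $\|O-I\|_F\le2\sqrt n$. By Lemma \ref{l4} and convexity, the conditional
laws of $\cD_K$ are within total variation distance
\[
\Delta(N,N')+2\sqrt n\,(12Kp/\nu)^{\ell/2}\,\E\|F_+\|_F .
\]
Since $\E\|\theta\|_2^2=\nu/(\nu-m-2)\le2$, we have $\E\|F_+\|_F^2\le Cnp$. The second
term is therefore at most $Cn^{3/2-\eta\ell/2}\le Cn^{-1/2}$. Averaging over the
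design gives $\TV(Q_1,Q_{-1})\le1/40+1/5+o(1)$, and (\ref{lecam}) follows.
\qqed

\noindent
{\bf Proof of Theorem \ref{t3}.}
Use Scenario 2 with $K=\ell=1$, $m=p-2$, $\tau=\pi=0$, $\mu=\cN(0,I_m/m)$ and
\[
a=\delta=\tfrac1{10}\min\{1,\max(n^{-1/2},\sqrt p/n)\}.
\]
Then $\mu(\Theta)=1-o(1)$ and $N'=0$. Condition on a design in $\cE$. The law of
$(Z,x)$ does not depend on $\sigma$. With $H=ZZ^T/m$, we have $\var(x\mid Z)=H+I$ and
$\cov(Z\theta-v,x\mid Z)=H-I$. Given $(Z,x)$, the vector $r$ is therefore normal with
mean $\sigma\delta\zeta$, where $\zeta=(H-I)(H+I)^{-1}x$. Its covariance matrix is at
least $I$ and is the same for both signs. The two conditional laws are thus within
total variation distance $\delta\|\zeta\|_2$. Moreover,
\begin{align*}
\E\|\zeta\|_2^2=\E\,\tr\{(H-I)^2(H+I)^{-1}\}
&\le\min\{\E\,\tr(H+I),\ \E\|H-I\|_F^2\}\\
&=\min\{2N,\ N(N+1)/m\}\le4\min(n,n^2/p).
\end{align*}
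Hence $\TV(Q_1,Q_{-1})\le1/40+1/5$ for the full sample, and (\ref{lecam}) holds.
\qqed

\noindent
{\bf Proof of Theorem \ref{t4}.}
We use two covariance inequalities for variables $U,U'$ whose $\sigma$-fields have
mixing coefficient $\alpha$. For real variables and $s>2$, Davydov's inequality
states that $|\cov(U,U')|\le8\alpha^{1-2/s}(\E|U|^s\,\E|U'|^s)^{1/s}$; see
Proposition 2.5 of Fan and Yao (2003). For variables in a separable Hilbert space
with norms at most $R$, Dehling and Philipp (1982) give
\begin{equation}\label{dp}
|\E\langle U,U'\rangle-\langle\E U,\E U'\rangle|\le C_0\alpha R^2,
\end{equation}
where $C_0$ is an absolute constant.

For an interval $B$, let
$\wh\epsilon_B=\wh Y_B-\wh X_B\beta_i=|B|^{-1}\sum_{t\in B}y_{t-1}\varepsilon_{i,t}$
and $E_B=(\wh X_B-X_i,\ \wh\epsilon_B)$. Let $u$ be a unit vector. By C1, C3 and the
Cauchy--Schwarz inequality, the product of $u^Ty_{t-1}$ with $\varepsilon_{i,t}$, or
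with a component of $u_{i,t}$, has a bounded moment of order $2+\gamma/2$. Davydov's
inequality and C2 then show that every column $\zeta$ of $E_B$ satisfies
\begin{equation}\label{colvar}
\E\zeta=0,\qquad \E(\zeta\zeta^T)\preceq C|B|^{-1}I .
\end{equation}
Since $\|X_i\|_2\le C$, it follows for $|B|\ge n/8$ that
$\|E_B\|_F^2=O_p(p/n)$ and $X_i^TE_B=O_p(n^{-1/2})$.

For (i), put $\rho=n^{-1/2}+p/n$. Then $\wh X_B^T\wh X_B=V_i+O_p(\rho)$ and
$\wh X_B^T\wh\epsilon_B=O_p(\rho)$. At any fixed probability level, C4 gives an error
of order $\rho$ as soon as $\rho$ is below a suitable constant. For larger $\rho$,
the bound follows from clipping.

For (ii), let $\zeta$ and $\zeta'$ be columns of $E_B$ and $E_{B'}$. They depend on
observations at least $h$ apart. Let $\bar\zeta=\zeta1\{\|\zeta\|_2^2\le Rp/n\}$, and
define $\bar\zeta'$ likewise. The truncations have an effect with probability at most
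$C/R$. Apply (\ref{dp}) to $\bar\zeta\bar\zeta^T$ and $\bar\zeta'\bar\zeta'^T$ with the
Frobenius inner product. By (\ref{colvar}),
\[
\E(\bar\zeta^T\bar\zeta')^2
\le\tr\{\E(\bar\zeta\bar\zeta^T)\E(\bar\zeta'\bar\zeta'^T)\}+C_0\alpha(h)\frac{R^2p^2}{n^2}
\le\frac{Cp}{n^2}+C_0\alpha(h)\frac{R^2p^2}{n^2}.
\]
Consequently
\begin{equation}\label{cross}
E_B^TE_{B'}=O_p\{\sqrt p/n+\alpha(h)^{1/2}p/n\}.
\end{equation}
The argument for (i) now applies to (\ref{split}), with $2V_i$ in place of $V_i$.

For (iii), C2 and the monotonicity of $\alpha$ give
\begin{equation}\label{alpha}
\alpha(h)\le(M/h)^{1+4/\gamma}.
\end{equation}
Hence (\ref{cross}) is $o_p(n^{-1/2})$, and clipping is inactive with probability
tending to one. Therefore
$\check\beta_i-\beta_i=V_i^{-1}X_i^T(\wh\epsilon_B+\wh\epsilon_{B'})/2+o_p(n^{-1/2})$.
By (\ref{colvar}), the sum of $X_i^Ty_{t-1}\varepsilon_{i,t}$ over the gap is
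$O_p(\sqrt h)=o_p(\sqrt n)$. As $2|B|/n\to1$, the assertion follows.
\qqed

\noindent
{\bf Proof of Corollary \ref{c1}.}
Take $q=0$ and $\theta\in\Theta$. Let $w_1=e_2$, $w_2=\bar\theta/2$ and $w_j=0$ for
$j\ge3$, so that $\|W\|_2\le1$. With $\psi$ as in (\ref{A}) below, set
$\lambda_{01}=b$, $\lambda_{22}=2\psi$ and all other coefficients to zero. Then
$S=I-be_1e_2^T$, $\|S^{-1}\|_2\le3$, and $SA=\psi e_2\bar\theta^T=D(\lambda_2)W$. Thus
(\ref{model}) and C1 hold. The verification of C2, C3, C4 for $j=1$ and the density
in Lemma \ref{l1} is unchanged. Since $T$ does not use $w_2$, it is the same function
of the data for all $\theta$. The preceding proofs therefore apply directly to
$P^0_{\theta,\sigma}$.
\qqed

\noindent
{\bf Proof of Corollary \ref{c2}.}
Use (\ref{choice}) with $\omega=1$. Let the marks $s_1,\ldots,s_n$ be independent, with
probabilities $1/2$, $\pi$ and $1/2-\pi$ for the values 1, 2 and 0. With $(x_t,r_t)$
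from (\ref{burst}), let the $t$-th observation be
\[
\big(x_t+r_t,\ x_t,\ 1\{s_t=1\}z_t^T,\ 0,\ldots,0\big)^T+g_t,\qquad g_t\sim\cN(0,I_{p+2}),
\]
where the $g_t$ are independent. Let $\theta\in\Theta$. Given its mark, an observation
is centred normal with covariance between $I$ and $20I$. The error
$\mathsf Y-b\mathsf X$ does not involve $z_t$. Given the mark and $\mathsf Z$, it is
centred normal with variance in $[1,4]$. Also
$\|\E(\mathsf Z\mathsf X)\|_2=\|\Gamma\theta\|_2/2\ge1/5$. The law thus belongs to
$\mathcal I_p$.

The data matrix has the form $F+G$, where $G$ is standard normal and independent of
$F$, and $F^TF$ is a function of $\cT$. By rotation invariance, the conditional law of
$(F+G)^T(F+G)$ depends on $F$ only through $F^TF$. The counts are binomial and satisfy
the hypotheses of Lemma \ref{l3}. The two mixtures are therefore within total
variation distance $1/5$, and the argument following (\ref{lecam}) completes the proof.
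\qqed

\noindent
{\bf Proof of Corollary \ref{c3}.}
The classes increase with $M$, so the first claim follows from Theorems \ref{t1} and
\ref{t4}(i). For the second, use Theorems \ref{t3} and \ref{t4}(ii) with
$h=\lfloor n/2\rfloor$. By (\ref{alpha}), $\alpha(h)^{1/2}p/n\le C\sqrt p/n$ when
$p\le n^{1+4/\gamma}$. If $\gamma\le4$ and $p$ is larger, then $p>n^2$ and the claimed
rate is 1.
\qqed

\begin{lemma}\label{l1}
There are $M$ and $n_0$, depending only on $K,\ell,\gamma$, such that the following
holds in both scenarios for $n\ge n_0$ and $\theta\in\Theta$. The process
(\ref{process}) with $q=1/n$ belongs to $\cP(W^*,\gamma,M)$ and has $\lambda_{01}=b$.
In Scenario 2 it belongs to $\cP^+(W^*,\gamma,M)$. Moreover,
$\TV(P^{1/n}_{\theta,\sigma},P^0_{\theta,\sigma})\le Cn^{-1/2}$.
\end{lemma}

\noindent{\bf Proof.}
We have $\rho_0\ge\rho_1\ge1-(2K+4)\omega\ge1/2$. Given the design, $f_t$ is centred
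normal, and at most one of the blocks $\{1,2\}$ and $\{3,\ldots,m+2\}$ is nonzero.
The first two coordinates have conditional variances at most 14 and 5, and
$\Gamma\preceq I$. Thus $I/2\preceq\Sigma\preceq20I$.

The lag-one covariance of $g_t$ has operator norm at most $5/n$ and Frobenius norm at
most $40/n$. For $n\ge20$ the process $g_t$ therefore exists. The covariance matrix of
$(g_0,\ldots,g_n)$ is $I+R$, with $\|R\|_2\le1/2$ and $\|R\|_F^2\le3200/n$. Its
Kullback--Leibler divergence from white noise is
$\{\tr R-\log\det(I+R)\}/2\le\|R\|_F^2/2$. Pinsker's inequality gives the last
assertion. Since $I+R$ is nonsingular, the sample has a positive density in
Scenario 2.

The process is strictly stationary with mean zero, and $\alpha(k)=0$ for
$k>2(L+K+1)$. Given the design, $y_t$ is centred normal with covariance at most
$20I$. This proves C2 and C3.

We next compute $A=\Sigma_1\Sigma_0^{-1}$. Put
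$\phi=\omega/\{2(1+\tau\|\theta\|_2^2)\}$. The matrix $\E(f_tf_t^T)$ is block diagonal,
with block $\omega\Gamma/2$ on the coordinates $3,\ldots,m+2$. Since $\Sigma_0=\Sigma$,
it follows that $\Sigma_0\bar\theta=(\phi+\rho_0)\bar\theta$. The product
$f_tf_{t-1}^T$ vanishes unless $s_t=1$, so
\[
\Sigma_1=\phi(be_1+e_2)\bar\theta^T+\rho_1qD(\bar\theta)\Sigma_0 .
\]
Therefore
\begin{equation}\label{A}
A=\psi(be_1+e_2)\bar\theta^T+\rho_1qD(\bar\theta),\qquad
\psi=\frac\phi{\phi+\rho_0}\in\Big[\frac\omega{20},1\Big].
\end{equation}
For the weights (\ref{star}), this gives $A^Tw_j=\psi\bar\theta$ when $j\ne2$, and
\[
A^Tw_2=\kappa\psi\bar\theta,\qquad \kappa=\frac b2+\frac{\rho_1q}{2\psi(p-2)} .
\]
For large $n$ we have $1/4\le\kappa\le1$. Set
\[
\lambda_{01}=b,\qquad \lambda_{02}=1/\kappa,\qquad
\lambda_{1j}=\rho_1q\bar\theta_j\quad(1\le j\le p),
\]
and let all other coefficients vanish. Checking each row gives $SA=D(\lambda_1)$.
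Hence $\varepsilon_t=S(y_t-Ay_{t-1})$ satisfies (\ref{model}). The matrix $S$ is block
triangular, and $\det S=1-b/(2\kappa)=\rho_1q/\{2\kappa\psi(p-2)\}>0$. This proves C1.

Finally, $X_j=\Sigma_0(A^Tw_j,e_j,w_j)$, and the three vectors in parentheses have norms
at most 2. Their Gram determinant is
$\psi^2(\|\theta\|_2^2-\bar\theta_j^2)\ge3\psi^2/16$ when $j\ne2$. When $j=2$ it is at
least $\kappa^2\psi^2\|\theta\|_2^2/4\ge\psi^2/256$, because $w_2$ has first coordinate
$1/2$. Together with $\Sigma_0\succeq I/2$, this proves C4.
\qqed

\begin{lemma}\label{l2}
In (\ref{reg}), let $N>m$ and $N'\ge0$ be fixed, $\tau>0$, $\delta=a\tau$ and
$\theta\sim\mu_N$. The total variation distance between the laws of $\cT$ for
$\sigma=1$ and $\sigma=-1$ is at most
\[
a\Big(\sqrt2+\frac{|N-m-N'|}{\sqrt{N-m}}\Big).
\]
\end{lemma}

\noindent{\bf Proof.}
Since $\det\Gamma^{-1}=1+\tau\|\theta\|_2^2$, the prior density cancels the normalizing
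factor in the density of $Z$ given $\theta$. The joint density of $(Z,\theta)$ is
proportional to
\[
\exp\{-\|Z\|_F^2/2-\tau\|Z\theta\|_2^2/2\}.
\]
Thus $\theta\mid Z\sim\cN\{0,(\tau Z^TZ)^{-1}\}$. Let $\Pi$ be the orthogonal projection
onto the column space of $Z$, and $\Pi_\perp=I-\Pi$. Given $Z$, we have
$Z\theta\sim\cN(0,\Pi/\tau)$. The vector $\zeta=\tau Z\theta-\Pi v$ lies in the range of
$\Pi$, and
\[
\cov(\zeta,x\mid Z)=\Pi-\Pi=0 .
\]
Given $Z$, it is therefore a centred normal vector independent of $x$. Using
$\Pi_\perp v=\Pi_\perp x$, we obtain
\[
\Pi r=\sigma a\zeta+\Pi\xi,\qquad
\varrho:=(\Pi_\perp r,\,r')=\sigma a(-\Pi_\perp x,\,x')+(\Pi_\perp\xi,\,\xi').
\]

Condition on $(Z,x,x')$, whose law is free of $\sigma$. Then $\Pi r$ is independent of
$\varrho$, and its law is also free of $\sigma$. Put $\chi=(\Pi_\perp x,x')$. The
statistic $\cT$ is determined by $\Pi r$, the component of $\varrho$ along $\chi$, and
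the length of the component of $\varrho$ orthogonal to $\chi$.

The vector $\varrho$ is normal with identity covariance on a space of dimension
$d=N-m+N'$, so these two components are independent. Changing $\sigma$ changes only the
sign of the mean of the orthogonal component. It therefore leaves the law of its length
unchanged. The component along $\chi$ is $\cN(\sigma aR,1)$, where
\[
R=\frac{U'-U}{\sqrt{U'+U}},\qquad U=\|\Pi_\perp x\|_2^2,\qquad U'=\|x'\|_2^2 .
\]
The conditional total variation distance is thus at most $a|R|$.

Now $U\sim\chi^2_{N-m}$ and $U'\sim\chi^2_{N'}$ are independent, so $(U'-U)/(U'+U)$ is
independent of $U'+U$. Hence
\[
\E R^2=\E(U'-U)^2\,\frac{\E(U'+U)}{\E(U'+U)^2}
=\frac{(N-m-N')^2+2d}{d+2}\le2+\frac{(N-m-N')^2}{N-m}.
\]
The lemma follows from $\E|R|\le(\E R^2)^{1/2}$.
\qqed

\begin{lemma}\label{l3}
Let $m\ge1$, $\tau=m/\nu\le10^{-4}$, $a=1/100$, $\delta=a\tau$ and $\theta\sim\mu_\nu$.
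For given counts, let $\Delta(N,N')$ be the total variation distance between the laws of
$\cT$ for the two signs. If the counts are random, with $\E N=\nu$, $\E N'=\nu-m$ and
variances at most $3\nu$, then $\E\Delta(N,N')\le1/5$.
\end{lemma}

\noindent{\bf Proof.}
We first compare $\mu_\nu$ with $\mu_N$. Under $\mu_s$, the variable
$U=(1+\tau\|\theta\|_2^2)^{-1}$ has the beta law with parameters $s_0=(s-m)/2$ and
$m/2$. For $s_0\ge1$,
\[
\var(\log U)=\sum_{k\ge0}\Big\{\frac1{(s_0+k)^2}-\frac1{(s_0+m/2+k)^2}\Big\}
\le\sum_{k\ge0}\frac m{(s_0+k)^3}\le\frac{6m}{(s-m)^2}.
\]
The derivative in $s$ of the log density of $\mu_s$ is $(\log U-\E\log U)/2$. The
derivative of the density therefore has $L_1$ norm at most $\sqrt{6m}/\{2(s-m)\}$. If
$N\ge\nu/2$, then $s-m\ge\nu/4$ for all $s$ between $N$ and $\nu$. Integration gives
\[
\TV(\mu_N,\mu_\nu)\le\sqrt{6m}\,|N-\nu|/\nu .
\]
Replace $\mu_\nu$ by $\mu_N$ under each sign and apply Lemma \ref{l2}. For $N\ge\nu/2$,
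\[
\Delta(N,N')\le\frac{2\sqrt{6m}\,|N-\nu|}\nu+a\Big(\sqrt2+\frac{2|N-m-N'|}{\sqrt\nu}\Big).
\]
We have $P(N<\nu/2)\le12/\nu\le12\tau$, $\E|N-\nu|\le\sqrt{3\nu}$ and
$\E|N-m-N'|\le2\sqrt{3\nu}$. Consequently
$\E\Delta(N,N')\le12\tau+2\sqrt{18\tau}+a(\sqrt2+4\sqrt3)<1/5$.
\qqed

\begin{lemma}\label{l4}
Let $G_0,H_1,H_2,\ldots$ be independent matrices with $J$ rows and independent
standard normal entries, where each $H_k$, $k\ge1$, has $d$ columns. For a fixed matrix
$F$ of the size of $G_0$, put $H_0=F+G_0$. Let $\cL_\ell(F)$ be the law of
\[
\cS_\ell=\big(H_\ell,\ \{H_k^TH_k,\ H_k^TH_{k+1}:0\le k<\ell\}\big).
\]
Then, for every $J\times J$ orthogonal matrix $O$ and every $\ell\ge0$,
\[
\TV\{\cL_\ell(F),\cL_\ell(OF)\}\le(3d/J)^{\ell/2}\,\|F\|_2\,\|O-I\|_F .
\]
\end{lemma}

\noindent{\bf Proof.}
We first show that, for any orthogonal projection $\Pi$, there is an orthogonal matrix
$U$ which fixes the range of $\Pi$ pointwise and satisfies
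\begin{equation}\label{polar}
\|UO-I\|_F^2\le3\|(O-I)\Pi\|_F^2 .
\end{equation}
Write $O$ in blocks $O_{jk}$ according to the range of $\Pi$ and its orthogonal
complement. Let $R$ be an orthogonal polar factor of $O_{22}$, and let $t_k\in[0,1]$ be
the singular values of $O_{22}$. Orthogonality of $O$ gives
\[
\|O_{22}-R\|_F^2=\sum_k(1-t_k)^2\le\sum_k(1-t_k^2)=\|O_{12}\|_F^2=\|O_{21}\|_F^2 .
\]
For $U^T=\mathrm{diag}(I,R)$ we obtain
$\|UO-I\|_F^2=\|O-U^T\|_F^2\le\|O_{11}-I\|_F^2+3\|O_{21}\|_F^2$. This proves
(\ref{polar}).

We now use induction on $\ell$. For $\ell=0$ we compare two normal laws with identity
covariance. Their distance is at most $\|(O-I)F\|_F\le\|F\|_2\|O-I\|_F$.

For $\ell\ge1$, condition on $H_\ell$. Let $\Pi$ project onto its column space, and take
$U$ from (\ref{polar}). Multiplying $H_0,\ldots,H_{\ell-1}$ on the left by $U$ leaves
$\cS_\ell$ unchanged, because $U^TH_\ell=H_\ell$. It also preserves the joint law of
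$G_0,H_1,\ldots,H_{\ell-1}$. The conditional law of $\cS_\ell$ is therefore the same for
the means $OF$ and $UOF$.

Moreover, $\cS_\ell$ is a function of $H_\ell$ and $\cS_{\ell-1}$, which are independent.
By the induction hypothesis and (\ref{polar}), the conditional distance between the
laws for $F$ and $OF$ is at most
\[
\TV\{\cL_{\ell-1}(F),\cL_{\ell-1}(UOF)\}
\le(3d/J)^{(\ell-1)/2}\,\|F\|_2\,\sqrt3\,\|(O-I)\Pi\|_F .
\]
Rotation invariance gives $\E\Pi=\min(d/J,1)I$, so
$\E\|(O-I)\Pi\|_F^2\le(d/J)\|O-I\|_F^2$. Averaging over $H_\ell$ completes the induction.
\qqed

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}\small

Angrist, J.D., Imbens, G.W. and Krueger, A.B. (1999). Jackknife instrumental
variables estimation. \emph{Journal of Applied Econometrics} 14, 57--67.

Angrist, J.D. and Krueger, A.B. (1995). Split-sample instrumental variables estimates
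of the return to schooling. \emph{Journal of Business and Economic Statistics} 13, 225--235.

Bekker, P.A. (1994). Alternative approximations to the distributions of instrumental
variable estimators. \emph{Econometrica} 62, 657--681.

Bekker, P.A. and van der Ploeg, J. (2005). Instrumental variable estimation based on
grouped data. \emph{Statistica Neerlandica} 59, 239--267.

Chamberlain, G. and Imbens, G. (2004). Random effects estimators with many instrumental
variables. \emph{Econometrica} 72, 295--306.

Chao, J.C. and Swanson, N.R. (2005). Consistent estimation with a large number of weak
instruments. \emph{Econometrica} 73, 1673--1692.

Chao, J.C., Swanson, N.R., Hausman, J.A., Newey, W.K. and Woutersen, T. (2012).
Asymptotic distribution of JIVE in a heteroskedastic IV regression with many
instruments. \emph{Econometric Theory} 28, 42--86.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly
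dependent vector-valued random variables. \emph{Annals of Probability} 10, 689--701.

Dou, B., Parrella, M.L. and Yao, Q. (2016). Generalized Yule-Walker estimation for
spatio-temporal models with unknown diagonal coefficients. \emph{Journal of
Econometrics} 194, 369--382. arXiv:1505.01177.

Fan, J. and Yao, Q. (2003). \emph{Nonlinear Time Series: Nonparametric and Parametric
Methods}. Springer.

Gao, Z., Ma, Y., Wang, H. and Yao, Q. (2019). Banded spatio-temporal autoregressions.
\emph{Journal of Econometrics} 208, 211--230. arXiv:1803.01699.

Hausman, J.A., Newey, W.K., Woutersen, T., Chao, J.C. and Swanson, N.R. (2012).
Instrumental variable estimation with heteroskedasticity and many instruments.
\emph{Quantitative Economics} 3, 211--255.

Koles\'ar, M. (2018). Minimum distance approach to inference with many instruments.
\emph{Journal of Econometrics} 204, 86--100. arXiv:1504.02911.

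Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. \emph{Review of
Economic Studies} 89, 2663--2686. arXiv:2004.12445.

Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Yu, J., de Jong, R. and Lee, L.F. (2008). Quasi-maximum likelihood estimators for spatial
dynamic panel data with fixed effects when both $n$ and $T$ are large. \emph{Journal of
Econometrics} 146, 118--134.

Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis
with $g$-prior distributions. In \emph{Bayesian Inference and Decision Techniques}
(P.K. Goel and A. Zellner, eds.), 233--243. North-Holland.

\endgroup
\end{document}
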